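# How Much Degree Does Private Vertical Learning Need? A Polynomial Method for Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the attributes of each record are split among $n$ clients, a natural route to differential privacy (DP) is to evaluate a low-degree polynomial securely and publish it with noise. The Skellam Quantization Mechanism (SQM) of Bao et al. matches the centralized Gaussian mechanism in this way. It requires a polynomial target, and a bound on the record norm that no single client can check. When these requirements fail, can more rounds or a cleverer protocol make up for a low degree?**

**We answer this question for mechanisms of *order* $\lambda$, whose log-likelihood couples at most $\lambda$ attributes of any record. They include adaptive Gaussian releases of degree-$\lambda/2$ polynomials, and public-transcript protocols among curators who each see $\lambda$ columns. For $m$ records and $\rho$-concentrated DP with $\rho\le1/2$, we prove three results. (i) For every scalar sum query on a finite domain, one noisy polynomial of degree $K\lambda$ matches the error of every order-$\lambda$ mechanism up to a universal constant, where $K=O(\log m/\log\log m)$. This $K$ is optimal for constant $\rho$. (ii) If records have unit norm but privacy must hold on all of $[-1,1]^n$, the optimal Frobenius error for the covariance is $\Theta(n\max\{1,n/\lambda^2\}/\sqrt\rho)$, for $\lambda\ge4$ and $m\ge n^3/\sqrt\rho$. (iii) Norm-bounded hinge-loss learning has excess risk $\Omega(1/(K\lambda))$ once $n\ge C(K\lambda)^2$, while degree $d$ attains $O(1/d)$ plus the centralized rate. Finally, $(\epsilon,\delta)$-DP escapes the barrier in (ii): a random polynomial of degree $O(\log n\cdot\log(mn/\delta))$ can enforce the norm bound.**

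## I. Introduction

In vertical federated learning (VFL), $n$ clients hold different attributes of the same $m$ individuals and wish to analyze the joined table under differential privacy [2]. Bao et al. [1] proposed SQM for this purpose. The clients quantize their columns, evaluate a polynomial by secure multiparty computation (MPC), and add locally sampled noise. As the quantization is refined, the error approaches that of the Gaussian mechanism run by a trusted curator.

Bao et al. argue that the approach is general because polynomials approximate other functions, and they leave harder tasks open. The price of this generality is degree. The integers handled by SQM have length proportional to the degree, and the multiplicative depth grows with its logarithm.

**Challenges in keeping the degree low.** Three issues arise.

1. *Non-polynomial targets.* Thresholds and hinge losses must be approximated, and the approximation error accumulates over the records.
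2. *Norm bounds that nobody can enforce.* SQM assumes that each record lies in a Euclidean ball. A client can bound only her own attribute, so a record may have $\sqrt n$ times the assumed norm. Protecting such a record requires a polynomial that is small on the whole cube.
3. *Interaction as a substitute for degree.* A protocol may query records separately, adapt to earlier answers, and multiply noisy answers together. It can thereby estimate functions of higher degree than any of its queries.

**Gaps.** The third issue is why approximation theory alone does not settle the first two. To our knowledge, no earlier lower bound relates accuracy to degree for interactive private mechanisms.

**Our objective.** We seek the degree that a task requires, whatever the number of rounds and the post-processing.

### A. Our solution

We measure a mechanism by its *order*, the number of attributes of one record that its log-likelihood couples. Privacy forces log-likelihood ratios to be small, so their exponentials have rapidly converging Taylor series. The expected output is therefore nearly a bounded low-degree polynomial in each record. This gives DP a counterpart of the polynomial method of quantum query complexity [3].

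**Universality.** For scalar sums under concentrated DP, the polynomial extracted from any mechanism can itself be released, with the same error up to a constant (Theorem 1). The restriction to polynomials in [1] thus loses only a factor $K$ in degree against the whole class. For Boolean queries, the required order is the approximate degree up to logarithmic factors.

**The cost of clipping.** Under concentrated DP and for polynomially large $m$, we determine the error of every fixed moment tensor up to constants when the norm bound cannot be enforced (Theorem 3). Order $\Theta(\sqrt n)$ is necessary and sufficient for centralized accuracy.

**Learning.** Under concentrated DP, excess hinge risk $\alpha$ requires order $\Omega(\min\{1/\alpha,\sqrt n\}/K)$ (Theorem 5).

**Random polynomials.** Under $(\epsilon,\delta)$-DP with small $\delta$, random polynomials play the universal role (Theorem 2). They clip records at polylogarithmic degree (Theorem 4), so the choice of privacy definition can change the required degree exponentially.

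## II. Preliminaries

**Notations.** Client $j\in[n]$ holds an attribute in $\mathcal X_j$, and $\mathcal X=\prod_j\mathcal X_j$. We assume $m\ge16$. The letters $c,C$ denote positive universal constants, and $c_r,C_r$ depend only on $r$. For $p:\mathcal X\to\mathbb R$, let $\operatorname{osc}(p)=\max p-\min p$.

**Degree.** A function on $\mathcal X$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ attributes. This includes ordinary degree-$d$ polynomials, after any local pre-processing such as quantization. Degrees add under multiplication. The *approximate degree* $\widetilde{\deg}(f)$ of $f:\{0,1\}^n\to\{0,1\}$ is the least degree of a function within $1/3$ of $f$ everywhere.

**Differential privacy.** Two databases are neighbors if one record is replaced. Let $P,Q$ be the output laws on neighbors. A mechanism is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ always holds. It is $\rho$-zCDP (zero-concentrated DP) if the Rényi divergences satisfy $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$ [4].

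Pure $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP, and $\rho$ adds under adaptive composition. For a query of $\mathcal L_2$ sensitivity $\Delta$, Gaussian noise of standard deviation $\Delta/\sqrt{2\rho}$ gives $\rho$-zCDP [4]. Standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP for $\epsilon<1$ [5]. **Throughout, $0<\rho\le1/2$.**

**Polynomial inequalities** [6]. Let $q$ be a univariate polynomial of degree $D$. If $|q|\le1$ on $[0,1]$, then $|q'|\le2D^2$ there (Markov). If $|q|\le1$ on $[-1,1]$, then $|q'(t)|\le D/\sqrt{1-t^2}$ (Bernstein).

## III. Problem Formulation

The database is $\mathbf X=(x_1,\dots,x_m)\in\mathcal X^m$. A mechanism publishes a transcript $\tau$, from which a server computes an estimate $g(\tau)$ of $F(\mathbf X)=\sum_if(x_i)$. Any coins of the server are included in $\tau$. Accuracy is needed only for records in a set $S\subseteq\mathcal X$. The *error* is
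$$\sigma=\sup_{\mathbf X\in S^m}\big(\mathbb E\|g(\tau)-F(\mathbf X)\|_2^2\big)^{1/2}.$$

### A. Privacy Requirements

The transcript must be private on all of $\mathcal X^m$, since $\mathcal X$ is what the clients can enforce locally. This is the server-observed requirement of [1], without the assumption that all records lie in $S$. As in [1], MPC is a black box that reveals only its output.

### B. The Order of a Mechanism

**Definition 1.** *A mechanism has order $\lambda$ if its transcript has positive densities $q_{\mathbf X}(\tau)$, with respect to a common measure, such that $\log q_{\mathbf X}(\tau)$ has degree at most $\lambda$ in each record when $\tau$ and the other records are fixed.*

On a finite domain, zCDP makes all transcript laws mutually absolutely continuous, so positivity costs nothing. Every zCDP mechanism on a finite domain has order $n$.

**Proposition 1.** *Any finite adaptive combination of the following steps has order $\lambda$, provided its densities are positive.*

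*(a) Tossing public coins.*

*(b) A broadcast by one of several curators. Each curator sees the public transcript and all rows of at most $\lambda$ columns, and has private coins and memory.*

*(c) Releasing $\sum_ip_i(x_i)$ plus fresh Gaussian noise. The vector-valued $p_i$ have degree at most $\lambda/2$, and they and the noise scale are determined by the transcript so far.*

*Proof.* The density is a product of data-independent factors, one factor per curator, and one factor per release. A curator's factor depends only on her columns. The logarithm of a release's factor is quadratic in the $p_i(x_i)$. □

We call step (c) a *polynomial release* of degree $\max_i\deg p_i$. Step (b) with $\lambda=1$ covers all interactive broadcast protocols among the clients themselves.

**Relation to SQM.** Consider finitely many SQM calls on publicly known batches. Publish the rounding coins, and replace each Skellam variable of parameter $\mu$ by a rounded $\mathcal N(0,2\mu)$. The result is a post-processing of steps (a) and (c), and its zCDP parameter is the leading term of the accounting in [1]. By the local limit theorem, the replacement changes the transcript law by a total variation distance that vanishes as $\mu\to\infty$. Our lower bounds apply to this fine-quantization limit.

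## IV. The Polynomial Method

All remaining proofs are in the Appendix.

### A. Low-Degree Expansion of a Private Mechanism

Let $\mathcal X$ be finite and fix a reference record $x^\circ\in S$. A *context* $\mathsf c$ is a position $i$ together with values for all other records. Let $P_{\mathsf c,x}$ be the transcript law when $x_i=x$, and let $Q_{\mathsf c}=P_{\mathsf c,x^\circ}$. Given a distribution over contexts, the *response* of $g$ is
$$h(x)=\mathbb E_{\mathsf c}\big[\mathbb E_{P_{\mathsf c,x}}g-\mathbb E_{Q_{\mathsf c}}g\big].$$

Put $b_k=(22\rho/k)^{k/2}$. Then $\sum_{k\ge1}k^rb_k\le C_r\sqrt\rho$ for every $r\ge0$. Let $K$ be the least positive integer with
$$\sum_{k>K}b_k\le\frac1{8m}.\tag{1}$$
Thus $K=O(\log m/\log\log m)$.

**Lemma 1** (Expansion). *Consider a $\rho$-zCDP mechanism of order $\lambda$ and a vector-valued $g$. For any vectors $z_{\mathsf c}$, let $\Sigma=\mathbb E_{\mathsf c}\mathbb E_{Q_{\mathsf c}}(g-z_{\mathsf c})(g-z_{\mathsf c})^T$, assumed finite. Then $h=\sum_{k\ge1}h_k$, where $h_k$ has degree at most $k\lambda$ and*
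$$\langle v,h_k(x)\rangle^2\le b_k^2\,v^T\Sigma v\qquad\text{for all }x\in\mathcal X\text{ and all }v.$$

The bound holds on all of $\mathcal X$, including records on which the mechanism promises no accuracy. It is also independent of the number of rounds.

**Corollary 1** (Indistinguishability). *Let $\mu_0,\mu_1$ be distributions on a finite $\mathcal X$ with the same marginals on every set of at most $K\lambda$ attributes. For any $\rho$-zCDP mechanism of order $\lambda$, the transcript laws on $\mu_0^m$ and $\mu_1^m$ are within total variation distance $1/8$.*

### B. One Polynomial Suffices

An accurate mechanism must respond to a record as $f$ does.

**Lemma 2** (Response). *Let $f$ be scalar and let $g$ have error $\sigma$. There are a constant $a$ and a distribution over contexts with records in $S$ whose response satisfies $|f-h-a|\le\sigma/m$ on $S$.*

Define
$$E_d(f)=\inf_{\deg p\le d}\Big\{m\max_{x\in S}|f(x)-p(x)|+\frac{\operatorname{osc}(p)}{\sqrt\rho}\Big\}.$$

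**Theorem 1** (Universality). *Let $\mathcal X$ be finite and $f:S\to\mathbb R$.*

*(i) One $\rho$-zCDP polynomial release of degree $d$ has error at most $E_d(f)$.*

*(ii) Every $\rho$-zCDP mechanism of order $\lambda$ has error at least $c\,E_{K\lambda}(f)$. More precisely, error $\sigma$ yields a $p$ of degree at most $K\lambda$ with $\max_S|f-p|\le9\sigma/(8m)$ and $\operatorname{osc}(p)\le C\sqrt\rho\,\sigma$.*

**Corollary 2.** *Let $S=\mathcal X=\{0,1\}^n$ and let $f$ be Boolean. Under $\rho$-zCDP, error at most $m/4$ requires order at least $\widetilde{\deg}(f)/K$. One release of degree $O(\widetilde{\deg}(f)\log m)$ has error $O(1/\sqrt\rho)$.*

There is thus only a narrow range of degrees between useless accuracy and centralized accuracy. Approximate degree is $\Theta(\sqrt n)$ for OR [7] and $\Theta(n)$ for majority [8].

**The factor $K$ is necessary.** Let $f$ be the $\pm1$-valued parity of $n=J\lambda$ bits, split into $J$ blocks of size $\lambda$. For each record, release every block's parity with noise $\mathcal N(0,2J/\rho)$. This is $\rho$-zCDP, and it has order $\lambda$ by Proposition 1(b). Multiplying the $J$ answers for each record gives an unbiased estimate with error at most $\sqrt m\,(1+2J/\rho)^{J/2}$.

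For constant $\rho$ and large $m$, this is at most $m^{3/4}$ for some $J=\Theta(\log m/\log\log m)$. Yet $E_d(f)\ge m$ for $d<J\lambda$, since parity is orthogonal to all functions of lower degree.

### C. Approximate Differential Privacy

Under $(\epsilon,\delta)$-DP, the log-likelihood ratio may be huge with small probability, and Lemma 1 no longer applies. A randomized form of Theorem 1 survives.

**Theorem 2.** *Let $\mathcal X$ be finite, $f:S\to[0,1]$, $1/m\le\epsilon<1$ and $0<\delta\le m^{-10}$. Suppose an $(\epsilon,\delta)$-DP mechanism of order $\lambda$ has error $\sigma$. Then there are a random function $p$ of degree $O(\lambda\log m/\log\log m)$, a constant $a$, and $\eta=O(m^5\delta\log(1/\delta))$ with the following property. For each $x\in\mathcal X$, with probability at least $1-\eta$,*
$$|p(x)-a|\le7\epsilon\sigma+\frac1m,\qquad\text{and}\qquad|p(x)-f(x)|\le\frac{\sigma+3}{m}\ \text{ if }x\in S.$$
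*One release of $p$, drawn with public coins, is $(\epsilon,\delta+2\eta)$-DP and estimates $F$ with error $O((\sigma+1)\sqrt{\log(1/\delta)})$.*

For example, let $f$ be the $\{0,1\}$-valued parity of $n$ bits, with $\sigma\le m/4$ and $m$ large. Then for some fixed $p$, the sign of $p-1/2$ determines parity on three quarters of the cube. This needs degree $\Omega(\sqrt n)$ [9], so $\lambda=\Omega(\sqrt n\log\log m/\log m)$.

## V. Applications

### A. Covariance and Higher Moments

**Problem definition.** Let $\mathcal X=[-1,1]^n$, let $S$ be the unit sphere, and let $f(x)=x^{\otimes r}$. The case $r=2$ is the covariance matrix that [1] releases for principal component analysis. A trusted curator would clip every record to norm one and obtain error $O(n^{r/2}/\sqrt\rho)$.

**VFL algorithm.** For an integer $k\ge0$, define $U(s)=\sin((2k+1)\theta)/\sin\theta$, where $s=n\sin^2\theta$. This is a polynomial of degree $k$ in $s$, familiar from amplitude amplification [10]. The map
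$$\operatorname{clip}_k(x)=x\,\frac{U(\|x\|_2^2)}{U(1)}$$
fixes the unit sphere and shrinks long records. The clients release $\sum_i\operatorname{clip}_k(x_i)^{\otimes r}$ with Gaussian noise.

**Theorem 3** (Cost of clipping). *Let $1\le r\le n$ and*
$$\Phi(d)=\frac{n^{r/2}}{\sqrt\rho}\max\Big\{1,\frac{\sqrt n}{d}\Big\}^r.$$

*(i) For $d\ge r$, one $\rho$-zCDP release of degree at most $d$ has error at most $C_r\Phi(d)$.*

*(ii) Every $\rho$-zCDP mechanism of order $\lambda$ has error at least $c_r\min\{m/n^{r/2},\Phi(\lambda)\}$.*

*Hence, for $\lambda\ge2r$ and $m\ge n^{3r/2}/\sqrt\rho$, the optimal error at order $\lambda$ is $\Theta_r(\Phi(\lambda))$.*

No factor $K$ is lost here. In this regime, an unenforceable norm bound costs the covariance a factor $n$ at constant order, and no amount of interaction recovers it.

### B. Clipping with a Random Polynomial

Algorithm 1 tests the norm at all scales simultaneously. At the correct scale, one factor of the product vanishes exactly, which cancels the other factors however large they are. The idea comes from probabilistic polynomials for OR [9], [11].

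```
Algorithm 1: Polynomial Clipping with Public Coins
Input: polynomial f; database X; privacy parameters ε, δ.
1  J ← ⌈log₂ n⌉;  η ← δ/(4m);  L ← ⌈3 ln((J+2)/η)⌉.
2  Draw public U[j,l], independent and uniform on [0,1),
   for j = 1..n and l = 0..J.
3  Client j maps each value x[j] to the integers
   ⌊L·2^(-l)·x[j]² + U[j,l]⌋.  Let c_l(x) be their sum over j.
4  Let A be the polynomial of degree at most 16L that equals 1
   on {0,...,2L} and 0 on {2L+1,...,16L}.
5  G(x) ← product of A(c_l(x)) over l = 0..J.
6  Δ ← sup ‖f(x)‖ over x in [-1,1]^n with ‖x‖ ≤ 2.
Output: Σ_i G(x_i) f(x_i) plus Gaussian noise of standard
        deviation 2Δ·sqrt(2 ln(2.5/δ))/ε in each coordinate.
```

**Theorem 4.** *Let $n\ge2$ and $\epsilon,\delta\in(0,1)$. Algorithm 1 is one release of degree $\deg f+O(\log n\cdot\log(mn/\delta))$, and it is $(\epsilon,\delta)$-DP on all of $[-1,1]^n$. If all records lie in the unit ball, its output is within total variation distance $\delta$ of $F(\mathbf X)$ plus the stated noise.*

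For the covariance, $\Delta\le4$. So when $m$ and $1/\delta$ are polynomial in $n$, degree $O(\log^2n)$ matches the centralized Gaussian mechanism up to a constant. Under zCDP, Theorem 3 requires order $\Omega(\sqrt n)$ for $m\ge n^3/\sqrt\rho$.

### C. Support Vector Machines

**Problem definition.** Each of $n$ clients holds a feature in $[-n^{-1/2},n^{-1/2}]$, and one more client holds a label $y\in\{\pm1\}$. The norm bound is now locally enforceable. Given $m$ i.i.d. records, the server minimizes
$$R(w)=\mathbb E\,(1-y\langle w,x\rangle)_+\qquad\text{over }\|w\|_2\le2.$$

**Theorem 5.** *(i) For $d\ge3$, a $\rho$-zCDP sequence of releases of degree at most $d$ has expected excess risk*
$$O\Big(\frac1d+\frac1{\sqrt m}+\frac{\sqrt n}{m\sqrt\rho}\Big).$$

*(ii) If $n\ge(1600K\lambda)^2$, every $\rho$-zCDP mechanism of order $\lambda$ has expected excess risk at least $c/(K\lambda)$ on some distribution.*

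The last two terms in (i) are the usual centralized rate. By (ii), with $n\ge C\log^2m$ clients, every zCDP broadcast protocol among the clients has worst-case excess risk $\Omega(\log\log m/\log m)$, however many rounds it uses.

### D. Discussions

**On Rényi DP.** Bao et al. state their guarantees in Rényi DP. Our zCDP lower bounds only need $D_\alpha\le\alpha\rho$ at the single order $\alpha=1+4/\sqrt\rho$, at the price of taking $K=O(\log m)$. See the proof of Lemma 1.

**On the scope of the model.** Order is not circuit size. The polynomials in Theorems 3–5 have small circuits, whereas those in Theorems 1 and 2 may be very large. Definition 1 does not in general cover secret subsampling, non-Gaussian noise on aggregates, or secret randomness that multiplies the data. Some restriction of the last kind is unavoidable, because such randomness encodes any function in degree three [12].

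## VI. Related Work

**Lower bounds for partitioned data.** McGregor et al. [13] exploit the product form of two-party transcripts, which is the order-one case of Definition 1. Amorino and Gloter [14] bound divergences under componentwise local DP in terms of differences of marginals. Their bound is the closest precursor of Corollary 1, which also allows full interaction and joint processing of columns.

Other work treats vertical pattern counting [15], two-server regression [16], and vertically distributed covariance estimation [17]. Hu and Cadambe [18] study private multiplication with too few nodes for exact MPC. These works fix the communication model and do not vary the degree available to a secure computation.

**Polynomials in DP.** Polynomial approximation is an established source of private algorithms [1], [19], [20]. Dagan and Feldman [21] use moment matching to prove lower bounds for non-interactive local learning. In our bounds, limited order takes the place of limited interaction. Reducing general mechanisms to noise addition is also a theme of [22], [23].

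**Tools from complexity theory.** Symmetrization followed by Markov's inequality is due to Nisan and Szegedy [7]. The duality between approximation and matching marginals appears in [24]. Truncating likelihood ratios by degree is standard in average-case analysis [25]. There the degree is measured in the observation, and here it is measured in the private record.

## VII. Conclusion

Under zCDP and for scalar sums, one noisy polynomial is as accurate as any low-order mechanism, up to a constant in error and a factor $K$ in degree. The same method determines the cost of an unenforceable norm bound and nearly determines the degree needed for hinge-loss learning.

We have not closed the factor $K$ in Theorem 5, and its lower bound is not proved for $(\epsilon,\delta)$-DP. A universality theorem for general vector-valued queries also remains open.

## Appendix

### A. Proofs for Section IV

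*Proof of Lemma 1.* Write $Q=Q_{\mathsf c}$, and let $\ell=\ell_{\mathsf c,x}$ be the logarithm of the density of $P_{\mathsf c,x}$ with respect to $Q$. For $s\ge1$, zCDP in the two directions gives
$$\mathbb E_Qe^{s\ell}\le e^{s(s-1)\rho},\qquad\mathbb E_Qe^{-s\ell}\le e^{s(s+1)\rho}.$$
Hence $\mathbb E_Q\cosh(s\ell)\le e^{2s^2\rho}$. Since $(s\ell)^{2k}/(2k)!\le\cosh(s\ell)$ and $\binom{2k}k\le4^k$,
$$\mathbb E_Q(\ell^k/k!)^2\le4^ks^{-2k}e^{2s^2\rho}.\tag{2}$$
Taking $s^2=k/(2\rho)\ge1$ bounds (2) by $(8e\rho/k)^k\le b_k^2$. So $e^\ell-1=\sum_{k\ge1}\ell^k/k!$ converges in $L_2(Q)$.

Because $\mathbb E_Q(e^\ell-1)=0$,
$$h(x)=\mathbb E_{\mathsf c}\mathbb E_Q[(g-z_{\mathsf c})(e^\ell-1)]=\sum_{k\ge1}h_k(x),\qquad h_k(x)=\mathbb E_{\mathsf c}\mathbb E_Q\Big[(g-z_{\mathsf c})\frac{\ell^k}{k!}\Big].$$
For fixed $\mathsf c$ and $\tau$, the function $x\mapsto\ell^k$ has degree at most $k\lambda$. Such functions form a finite-dimensional linear space, so $h_k$ belongs to it too. The bound on $\langle v,h_k(x)\rangle$ follows from Cauchy–Schwarz.

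For the remark on Rényi DP, take $s=4/\sqrt\rho$ for every $k$. By monotonicity of $D_\alpha$, the bound on $\mathbb E_Q\cosh(s\ell)$ then needs only order $s+1$. Inequality (2) gives $b_k=e^{16}(\sqrt\rho/2)^k$. This sequence still satisfies $\sum_kk^rb_k\le C_r\sqrt\rho$, and it satisfies (1) with $K=O(\log m)$. □

**Hybrid contexts.** Given distributions $\mu_0,\mu_1$, choose $i$ uniformly. Draw the records before $i$ from $\mu_1$ and those after $i$ from $\mu_0$. Telescoping shows that the resulting response satisfies
$$m\,(\mathbb E_{\mu_1}h-\mathbb E_{\mu_0}h)=\mathbb E_{\mu_1^m}g-\mathbb E_{\mu_0^m}g.\tag{3}$$

*Proof of Corollary 1.* Let $g$ be the indicator of an event, and take $z_{\mathsf c}=1/2$ and hybrid contexts. Lemma 1 gives $|h_k|\le b_k/2$. The terms with $k\le K$ cancel in (3), because the marginals agree. The others contribute at most $m\sum_{k>K}b_k\le1/8$. □

*Proof of Lemma 2.* Consider the functions $h+a$ on $S$, over all constants $a$ and all distributions of contexts with records in $S$. They form a closed convex set $H\subset\mathbb R^S$.

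Suppose $f$ has uniform distance more than $\sigma/m$ from $H$. By separation, some $\psi$ with $\|\psi\|_1=1$ has $\langle\psi,f-u\rangle>\sigma/m$ for all $u\in H$. Since $H$ is invariant under adding constants, $\psi$ sums to zero. Thus $\psi=(\mu_1-\mu_0)/2$ for distributions $\mu_0,\mu_1$ on $S$.

Accuracy gives $|\mathbb E_{\mu^m}g-m\mathbb E_\mu f|\le\sigma$ for $\mu\in\{\mu_0,\mu_1\}$. By (3), the response of the hybrid contexts has $\langle\psi,f-h\rangle\le\sigma/m$, a contradiction. □

*Proof of Theorem 1.* For (i), the infimum defining $E_d(f)$ is attained, since the objective is continuous and coercive on a finite-dimensional space. Release $\sum_ip(x_i)$ for a minimizer $p$, with noise of standard deviation $\operatorname{osc}(p)/\sqrt{2\rho}$. The bias is at most $m\max_S|f-p|$.

For (ii), take $h$ and $a$ from Lemma 2. Let $z_{\mathsf c}$ be the value of $F$ on the context completed by $x^\circ$. That database lies in $S^m$, so $\Sigma\le\sigma^2$ and Lemma 1 gives $|h_k|\le\sigma b_k$ on $\mathcal X$.

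Set $p=a+\sum_{k\le K}h_k$. By (1), $|f-p|\le\sigma/m+\sigma/(8m)$ on $S$. Also $\operatorname{osc}(p)\le2\sigma\sum_kb_k\le C\sqrt\rho\,\sigma$. Hence $E_{K\lambda}(f)=O(\sigma)$. □

*Proof of Corollary 2.* If $\sigma\le m/4$, Theorem 1(ii) approximates $f$ within $9/32<1/3$. Conversely, $f$ has a uniform $1/m$-approximation of degree $O(\widetilde{\deg}(f)\log m)$ [26]. Apply Theorem 1(i). □

*Proof of Theorem 2.* Truncate $g$ to $[0,m]$, which cannot increase the error. Take $h$ and $a$ from Lemma 2, and $z_{\mathsf c}$ as in the proof of Theorem 1. Put $\bar g=g-z_{\mathsf c}$. Then $|\bar g|\le m$ and $\mathbb E_{\mathsf c}\mathbb E_{Q_{\mathsf c}}|\bar g|\le\sigma$.

Fix $x$ and $\mathsf c$, and write $P=P_{\mathsf c,x}$ and $Q=Q_{\mathsf c}$. The event $B^+=\{\ell>2\epsilon\}$ satisfies
$$P(B^+)\le e^\epsilon Q(B^+)+\delta\le e^{-\epsilon}P(B^+)+\delta.$$
Thus $Q(B^+)\le P(B^+)\le2\delta/\epsilon$. The event $\{\ell<-2\epsilon\}$ is symmetric. So $B=\{|\ell|>2\epsilon\}$ has probability at most $4m\delta$ under both laws.

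Let $T(u)=\sum_{k=1}^{K'}u^k/k!$, with $K'=O(\log m/\log\log m)$ chosen so that $|T(u)-(e^u-1)|\le m^{-2}$ on $[-2,2]$. Outside $B$, we have $|T(\ell)|\le e^{2\epsilon}-1\le7\epsilon$. Therefore $\tilde h(x)=\mathbb E_{\mathsf c}\mathbb E_Q[\bar g\,T(\ell)\mathbf 1_{B^c}]$ satisfies
$$|\tilde h(x)|\le7\epsilon\sigma,\qquad|\tilde h(x)-h(x)|\le\frac1m+8m^2\delta\le\frac2m.$$

Draw $N=\lceil98m^4\ln(2/\delta)\rceil$ independent pairs $(\mathsf c,\tau)$ with $\tau\sim Q_{\mathsf c}$. These draws do not involve the real database. Let $p(x)$ be $a$ plus the sample mean of $\bar g\,T(\ell_{\mathsf c,x}(\tau))$. Its degree is at most $K'\lambda$.

For a fixed $x$, some sample falls in $B$ with probability at most $4Nm\delta$. The terms $\bar g\,T(\ell)\mathbf 1_{B^c}$ are bounded by $7m$. By Hoeffding's inequality, their mean is within $1/m$ of $\tilde h(x)$ except with probability $\delta$. This proves both inequalities with $\eta=4Nm\delta+\delta$.

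Now release $\sum_ip(x_i)$ with Gaussian noise calibrated to $(\epsilon,\delta)$ and sensitivity $2(7\epsilon\sigma+1/m)$, and truncate the result to $[0,m]$. For fixed neighbors, this sensitivity bound fails with probability at most $2\eta$, which gives privacy.

On $S^m$, the bias is at most $\sigma+3$ except with probability $m\eta$. The exceptional event adds at most $m\sqrt{m\eta}=O(1)$ to the error. Since $\epsilon\ge1/m$, the noise has standard deviation $O((\sigma+1)\sqrt{\log(1/\delta)})$. □

### B. Proof of Theorem 3

*Upper bound.* Take the largest $k\ge0$ with $r(k+1)\le d$ and $2k+1\le\sqrt n$. Then $2k+1\ge c\min\{d/r,\sqrt n\}$.

Let $\theta_1=\arcsin(n^{-1/2})$. Since $(2k+1)\theta_1\le\pi/2$,
$$U(1)=\sqrt n\sin((2k+1)\theta_1)\ge\tfrac2\pi(2k+1).$$
For $s\in[0,n]$, we have $\sqrt s\,|U(s)|\le\sqrt n$. Hence $\|\operatorname{clip}_k(x)\|_2\le\frac\pi2\sqrt n/(2k+1)$ on the cube.

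Each coordinate of $\operatorname{clip}_k$ has degree at most $k+1$ in the sense of Section II. So $\operatorname{clip}_k(x)^{\otimes r}$ has degree at most $d$, equals $f$ on $S$, and has sensitivity at most $C_r\max\{1,\sqrt n/d\}^r$. Adding noise to its $n^r$ coordinates proves (i).

*Lower bound.* Restrict the domain to $\{0,\pm r^{-1/2}\}^n$. For $a\in\{0,1\}^n$ and $s\in\{\pm1\}^n$, let $x(a,s)$ have coordinates $a_js_j/\sqrt r$. Let $A$ range over the $N=\binom nr$ subsets of $[n]$ of size $r$. With $s$ uniform, define
$$\chi_A(s)=\prod_{j\in A}s_j,\qquad\hat\phi(A)=\mathbb E_s\big[\chi_A(s)\,\phi(x(\mathbf 1_A,s))\big].$$

**Lemma 3.** *If a vector-valued $\phi$ has degree at most $d$ and $\|\phi\|_2\le B$ on this domain, then $\sum_A\|\hat\phi(A)\|_2^2\le B^2\min\{N,(8d^2)^r\}$.*

*Proof.* The bound $B^2N$ is immediate. For the other, put
$$q(a)=\sum_A\big\|\mathbb E_s[\chi_A(s)\phi(x(a,s))]\big\|_2^2.$$
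This has degree at most $2d$ in $a$, and $0\le q\le B^2$ by Parseval's identity. The term indexed by $A$ vanishes unless $A\subseteq\operatorname{supp}(a)$. Thus $q(a)=0$ for $|a|<r$, and $q(\mathbf 1_A)=\|\hat\phi(A)\|_2^2$.

Let $\bar q(t)$ be the mean of $q$ when the $a_j$ are i.i.d. Bernoulli$(t)$. It is a polynomial of degree at most $2d$, bounded by $B^2$ on $[0,1]$. Its coefficient of $t^r$ is $\sum_A\|\hat\phi(A)\|_2^2$. Applying Markov's inequality $r$ times bounds this coefficient by $(8d^2)^rB^2$. □

Keep only the coordinates $f_A(x)=\prod_{j\in A}x[j]$ and their estimates $g_A$. Note that $\hat f_A(A)=\beta$, where $\beta=r^{-r/2}$.

For $\theta\in[-1,1]^N$, define $\nu_\theta$ on $S$ as follows. Choose $A$ uniformly, choose $s$ with probability $2^{-n}(1+\theta_A\chi_A(s))$, and output $x(\mathbf 1_A,s)$. For every $\phi$,
$$\partial_{\theta_A}\mathbb E_{\nu_\theta}\phi=\hat\phi(A)/N.$$

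As in the van Trees method [27], draw the $\theta_A$ independently with density $\cos^2(\pi\theta_A/2)$. This density vanishes at $\pm1$ and has Fisher information $\pi^2$. Form a context by choosing $i$ uniformly and drawing the other records from $\nu_\theta$. Let $h$ be the response, and let $u_A(\theta)=\mathbb E_{\nu_\theta^m}[g_A-F_A]$. The product rule gives
$$\mathbb E_\theta\,\partial_{\theta_A}u_A=\frac mN\big(\hat h_A(A)-\beta\big),$$
where $h_A$ is coordinate $A$ of $h$. By integration by parts and Cauchy–Schwarz, the left side is at most $\pi(\mathbb Eu_A^2)^{1/2}$ in absolute value. Since $\sum_A\mathbb Eu_A^2\le\sigma^2$,
$$\sum_A\big(\hat h_A(A)-\beta\big)^2\le\pi^2N^2\sigma^2/m^2.\tag{4}$$

If $\sigma>\beta m/(4\pi\sqrt N)$, we are done. Otherwise, (4) shows that $\hat h_A(A)\ge\beta/2$ for at least $3N/4$ sets.

Choose $z_{\mathsf c}$ as in the proof of Theorem 1, so that $\operatorname{tr}\Sigma\le\sigma^2$. We may assume $\Sigma$ is invertible, by adding a multiple of the identity that tends to zero. At least $3N/4$ sets have $\Sigma_{AA}\le4\sigma^2/N$. So for at least $N/2$ sets,
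$$\|\Sigma^{-1/2}\hat h(A)\|_2^2\ge\frac{\hat h_A(A)^2}{\Sigma_{AA}}\ge\frac{\beta^2N}{16\sigma^2}.$$

On the other hand, Lemma 1 gives $\|\Sigma^{-1/2}h_k\|_2\le b_k$ on the whole domain. Lemma 3 and the triangle inequality now yield
$$\frac{\beta N}{\sqrt{32}\,\sigma}\le\Big(\sum_A\|\Sigma^{-1/2}\hat h(A)\|_2^2\Big)^{1/2}\le\sum_{k\ge1}b_k\min\{\sqrt N,(8k^2\lambda^2)^{r/2}\}\le C_r\sqrt\rho\,\min\{\sqrt N,\lambda^r\}.$$
Since $N\ge(n/r)^r$, this gives $\sigma\ge c_r\Phi(\lambda)$.

The final claim of the theorem follows from (i) with $d=\lfloor\lambda/2\rfloor$, Proposition 1, and $\Phi(\lambda)\le n^r/\sqrt\rho$. □

### C. Proof of Theorem 4

Each $c_l$ has degree one, so $G$ has degree at most $16L(J+1)$.

Fix $x$ and put $s=\|x\|_2^2$. The integer $c_l(x)$ has mean $M_l=L2^{-l}s$ and is a sum of independent $\{0,1\}$-valued variables, some of them constant. Chernoff's bounds give
$$\Pr[c_l\ge2B]\le e^{-B/3}\ \text{ for }B\ge M_l,\qquad\Pr[c_l\le M_l/2]\le e^{-M_l/8}.$$
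Hence the applicable statement below fails with probability at most $(J+2)e^{-L/3}\le\eta$.

- If $s\le1$, all $c_l\le2L$, so $G(x)=1$.
- If $1<s<4$, all $c_l\le8L$, so $G(x)\in\{0,1\}$.
- If $s\ge4$, the level $l=\lfloor\log_2(s/4)\rfloor$ has $4L\le M_l<8L$. Then $2L<c_l\le16L$, so $G(x)=0$.

In each case, $\|G(x)f(x)\|_2\le\Delta$. For fixed neighbors, the two sums therefore differ by at most $2\Delta$, except with probability $2\eta$ over the public coins. Given good coins, the release satisfies the $(\epsilon,\delta/2)$-DP inequality for this pair. Since $\delta/2+2\eta\le\delta$, privacy follows.

If all records lie in the unit ball, every $G(x_i)$ equals one except with probability $m\eta\le\delta$. □

### D. Proof of Theorem 5

*Upper bound.* Let $j=\lfloor(d-3)/8\rfloor$ and $M=2j+1$, and let $T_M$ be the Chebyshev polynomial. Let $\kappa(v)$ be the probability density on $[-2,2]$ proportional to $(T_M(u)/u)^4$, where $u=(v-1)/3$. This Jackson-type kernel is a polynomial of degree $8j$.

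Since $|T_M(u)|=|\sin(M\arcsin u)|$, we have $|T_M(u)/u|\le\min\{\pi M/2,1/|u|\}$. We also have $|T_M(u)/u|\ge2M/\pi$ for $|u|\le1/M$. The unnormalized kernel thus has mass $\Omega(M^3)$ and first absolute moment $O(M^2)$ about $v=1$. So $\int|v-1|\kappa(v)\,dv=O(1/d)$.

On $[-2,2]$, the function $\varphi(t)=\int(v-t)_+\kappa(v)\,dv$ is a convex, 1-Lipschitz polynomial within $O(1/d)$ of $(1-t)_+$. The gradient $yx\,\varphi'(y\langle w,x\rangle)$ has norm at most one and degree at most $8j+3\le d$.

Run $m$ steps of noisy projected gradient descent on this loss, as in [28]. Each step releases the gradient sum with noise variance $2m/\rho$ per coordinate, so the sequence is $\rho$-zCDP. The averaged gradient estimates are unbiased, with second moment at most $V^2=1+2n/(\rho m)$. The averaged iterate has expected empirical suboptimality $O(V/\sqrt m)$ [29, Ch. 14]. The expected uniform deviation between empirical and population risk is $O(1/\sqrt m)$ [29, Ch. 26]. Adding the approximation error proves (i).

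*Lower bound.* Put $d=K\lambda$, $\eta=1/(20d)$ and $t_\pm=3/4\pm\eta\in[0.7,0.8]$. For $t\in[-1,1]$, let $\pi_t$ be the law of the record with $y=1$ and $x=z/\sqrt n$, where the $z_j\in\{\pm1\}$ are i.i.d. with mean $t$. For any function of at most $d$ attributes, its mean under $\pi_t$ is a polynomial in $t$ of degree at most $d$.

By Bernstein's inequality, every polynomial $q$ of degree at most $d$ satisfies
$$|q(t_+)-q(t_-)|\le4\eta d\max_{[-1,1]}|q|=\tfrac15\max_{[-1,1]}|q|.$$
By the Hahn–Banach and Riesz theorems, $q(t_+)-q(t_-)=\int q\,d(\kappa_+-\kappa_-)$ for positive measures $\kappa_\pm$ on $[-1,1]$ of combined mass at most $1/5$. Taking $q=1$ shows that they have equal mass $\omega\le1/10$.

With $\delta_t$ denoting a point mass, the measures
$$\Lambda_\pm=\delta_{t_\pm}+\kappa_\mp+\tfrac38\delta_{-1}$$
have the same moments up to degree $d$ and the same total mass $W\le2$. So the distributions $\mu_\pm=W^{-1}\int\pi_t\,d\Lambda_\pm(t)$ satisfy the hypothesis of Corollary 1.

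It remains to show that they require different classifiers. Let $a=\langle w,\mathbf 1/\sqrt n\rangle\in[-2,2]$. By convexity and permutation invariance, replacing $w$ by $a\mathbf 1/\sqrt n$ increases neither risk $R_\pm$. Since $\mathbb E|n^{-1}\sum_jz_j-t|\le n^{-1/2}$,
$$\big|R_\pm(a\mathbf 1/\sqrt n)-G_\pm(a)/W\big|\le2/\sqrt n,\qquad G_\pm(a)=\int(1-at)_+\,d\Lambda_\pm(t).$$

Let $a_\pm=1/t_\pm\in(1,2)$. To the right of $a_\pm$, the slope of $G_\pm$ is at least $3/8-\omega>1/5$. To the left, it is at most $-0.7+3/8+\omega<-1/5$. Therefore
$$R_\pm(w)-\min R_\pm\ge\frac{|a-a_\pm|}{10}-\frac4{\sqrt n}.$$

We have $a_--a_+\ge2\eta$. By Corollary 1, under one of the two distributions, the output $a$ falls on the wrong side of the midpoint of $a_+$ and $a_-$ with probability at least $7/16$. On that event, the excess risk is at least $\eta/10-4/\sqrt n\ge\eta/20$, because $\sqrt n\ge1600d$. The expected excess risk is thus at least $7/(6400K\lambda)$. □
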